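# Dynamics of Adam in Zero-Sum Games: Short Proofs from the Moment Recursions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Ou and Wang (2026) showed that an explicit ordinary differential equation (ODE) follows Adam Descent-Ascent (Adam-DA) with local error $O(h^3)$, and they gave exact step-size thresholds for the local convergence of both the ODE and the algorithm. We give short proofs of these three theorems. The approximation theorem follows from one fact: an exponential average with parameter $\gamma$ trails a slowly varying input by $\gamma/(1-\gamma)$ steps. No expansion over past iterates and no auxiliary dynamics are needed, and three bounded derivatives suffice in place of four. The convergence thresholds are read off from scalar quadratics. We also prove that the discrete threshold is necessary for the algorithm as it is run, with bias correction and zero initial moments.

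## 1 Introduction

Adam (Kingma & Ba, 2015) moves along the ratio of two exponential averages, so each step depends on the whole past trajectory. For zero-sum games, Feng, Ou and Wang (2026), cited below as FOW, showed that this dependence can be replaced by a correction term in an autonomous ODE. Their Theorem 3.1 establishes the approximation. Their Theorems 4.3 and 4.4 identify the step sizes for which the ODE and the algorithm converge to a local Nash equilibrium.

The statements are compact, but the proofs are long. The approximation proof expands every past gradient around the present point and builds a separate ODE for each time step. The discrete convergence proof estimates the bias correction explicitly and reduces a $6\times6$ block Jacobian. This raises a question:

*Can these theorems be read directly from the one-step recursions that define Adam's moments?*

We show that they can. Our theorems carry the same numbers as those of FOW.

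### 1.1 Summary of Contributions and Limitations

**Contributions on the Continuous-Time Model.** We write down a two-term formula for each moment and check that it satisfies the moment's recursion up to $O(h^2)$. The recursion is a contraction, so the formula is correct after a logarithmic number of steps. Substitution then gives Theorem 3.1, with the waiting time of FOW and a constant independent of the time horizon.

**Contributions on Local Convergence.** We prove Theorems 4.3 and 4.4 in both directions. For sufficiency in Theorem 4.4, we use only that the bias-correction factors tend to one. Necessity is stated in FOW, but their proof treats only sufficiency. We obtain it from a short generating-function identity.

**Limitations.** The ODE and both thresholds are due to FOW, and our setting is deterministic, as theirs is. Our proof of Theorem 4.3 follows their route, with a shorter Jacobian computation. We do not address their thesis on implicit gradient regularization, which they support by heuristics and experiments.

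### 1.2 Related Works

**ODEs in Optimization.** Correcting an ODE to match a discrete scheme is the method of backward error analysis (Hairer et al., 2006). Cattaneo et al. (2024) applied it to Adam in minimization, and FOW build on their calculation. The shortest earlier route to such results that we know is the memory-removal theorem of Cattaneo & Shigida (2025). Appendix A compares these proofs with ours.

**Lag of Exponential Averages.** The lag $\gamma/(1-\gamma)$ on a linear trend is classical in forecasting (Brown, 1963). Kovachki & Stuart (2021) showed that heavy-ball momentum is attracted to an invariant graph over the position, and our Lemma B.1 is an elementary approximate form of that idea. Fernández-Hernández et al. (2026) expand both of Adam's moments in terms of their lags, in a continuous-time model with nonvanishing gradient coordinates. They also note the discrete lag constants.

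**Local Convergence.** Bock & Weiß (2021) proved local convergence of Adam in minimization by linearization, and Dereich et al. (2025) obtained sharp rates. The elliptical stability region of momentum methods is well known; for games, see Azizian et al. (2020) and Zhang et al. (2022, Appendix D.1). Lemma C.1 is due to Wang & Chizat (2023). We reprove the last two facts, since each takes only a few lines.

## 2 Preliminaries

**Notations.** Products, quotients, squares and square roots of vectors are componentwise. For a map $\varphi$, we write $\varphi'$ for its Jacobian matrix and $\varphi'u$ for the matrix-vector product. The Euclidean norm is $|\cdot|$. The spectrum of a matrix $L$ is $\mathrm{Sp}(L)$, and its spectral radius is $\varrho(L)$. For $|\gamma|<1$, put $\kappa_\gamma=(1+\gamma)/(1-\gamma)$.

**Zero-Sum Games.** We consider $\min_x\max_y f(x,y)$ and write $z=(x,y)\in\mathbb R^d$. The game enters through the vector field
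$$F=(-\nabla_xf,\ \nabla_yf).$$
A point $z^*=(x^*,y^*)$ is a *local Nash equilibrium* if $x^*$ locally minimizes $f(\cdot,y^*)$ and $y^*$ locally maximizes $f(x^*,\cdot)$. At such a point $F=0$, $\nabla_x^2f\succeq0$ and $\nabla_y^2f\preceq0$.

**Adam in Zero-Sum Games.** Fix $h,\epsilon>0$, $\beta\in(-1,1)$ and $\rho\in(0,1)$. Given any sequence $(z_n)_{n\ge0}$, set $m_0=v_0=0$ and
$$m_{n+1}=\beta m_n+(1-\beta)F(z_n),\qquad v_{n+1}=\rho v_n+(1-\rho)F(z_n)^2,$$
$$\Delta_n=\frac{m_{n+1}/(1-\beta^{n+1})}{\sqrt{v_{n+1}/(1-\rho^{n+1})+\epsilon}}.\tag{1}$$
The sequence is a trajectory of the algorithm if
$$z_{n+1}=z_n+h\Delta_n.\tag{Adam-DA}$$
This is the algorithm of FOW, with the $x$-player's minus sign absorbed into $F$.

**Local Behaviors of Dynamical Systems.** Local convergence with an exponential rate has its usual meaning. For Adam-DA, there are $C>0$ and $\theta\in(0,1)$ such that
$$|z_n-z^*|\le C\theta^n|z_0-z^*|\tag{2}$$
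for all $n\ge0$ and all $z_0$ near $z^*$. For an ODE, replace $n$ by $t\ge0$. Dropping the factor $|z_0-z^*|$ gives an equivalent notion here (Remark C.3). We use two textbook facts.

**Proposition 2.1** (Khalil, 2002, Corollary 4.3). *An equilibrium of a $C^1$ vector field is locally exponentially stable if and only if every eigenvalue of the Jacobian there has negative real part.*

**Proposition 2.2.** *If $\varrho(L)<\theta$, then $\|L\|<\theta$ in the operator norm induced by some vector norm.*

For the latter, take $\|\xi\|=\sum_{k\ge0}\tau^{-k}|L^k\xi|$ with $\varrho(L)<\tau<\theta$.

## 3 Continuous-Time Model

We first recall the model of FOW and write it as a single vector equation. Let $\|w\|_{1,\epsilon}=\sum_i\sqrt{w_i^2+\epsilon}$ and $R=\|\nabla_xf\|_{1,\epsilon}-\|\nabla_yf\|_{1,\epsilon}$. The model is
$$\dot x=-\mu\Big(\nabla_xf+\frac h2\mathcal M^\mu\nabla_xR\Big),\qquad \dot y=\nu\Big(\nabla_yf+\frac h2\mathcal M^\nu\nabla_yR\Big).$$
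Here $\mu=\mathrm{Diag}\big(1/\sqrt{(\nabla_xf)^2+\epsilon}\big)$ and $\mathcal M^\mu=(\kappa_\beta-\kappa_\rho)I+\epsilon\kappa_\rho\mu^2$. The matrices $\nu$ and $\mathcal M^\nu$ are defined in the same way from $\nabla_yf$.

Put
$$\sigma=\sqrt{F^2+\epsilon},\qquad u=F/\sigma,\qquad g=F'u.$$
The chain rule gives $\nabla R=-(\nabla^2f)u$, so $g=(\nabla_xR,-\nabla_yR)$. Since $\epsilon/\sigma^2=1-u^2$, the diagonals of $\mathcal M^\mu$ and $\mathcal M^\nu$ together form the vector $\kappa_\beta-\kappa_\rho u^2$. The model is therefore
$$\dot z=W(z),\qquad W=u-\frac h2\,(\kappa_\beta-\kappa_\rho u^2)\,\frac g\sigma.\tag{Continuous Adam-DA}$$
Let $\Phi_t$ denote its flow.

**Theorem 3.1.** *Let $f\in C^3$ have bounded derivatives of orders one to three. Let $0<h\le1$ and*
$$n\ge\max\Big\{\frac{2\log h}{\log|\beta|},\ \frac{2\log h}{\log\rho}\Big\},\tag{3}$$
*where the first entry is read as $0$ if $\beta=0$.*

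*(a) Every trajectory of Adam-DA satisfies $z_{n+1}=\Phi_h(z_n)+O(h^3)$.*

*(b) For every solution of Continuous Adam-DA, the samples $z_k=z(kh)$ satisfy $z_{n+1}=z_n+h\Delta_n+O(h^3)$, with $\Delta_n$ computed from these samples by (1).*

*The implied constants depend only on $\beta,\rho,\epsilon,d$ and the derivative bounds.*

**Remark.** For a method with memory, local error can be measured by restarting the ODE at an iterate, as in (a), or by inserting an ODE solution into the algorithm, as in (b). The theorem covers both readings, uniformly over all time horizons.

The proof is in Appendix B.

## 4 Local Convergence

Translate a local Nash equilibrium to $z^*=0$, and suppose that $f$ is $C^3$ near it. No global bounds are needed in this section. Write $\eta=h/\sqrt\epsilon$ and $\kappa=\kappa_\beta$. Section 4.1 describes the two linearizations, and Section 4.2 states the thresholds. The proofs are in Appendix C.

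### 4.1 Jacobian Structure of Adam-DA

Let $J=F'(0)$. Then $J=\mathcal S+\mathcal A$, where $\mathcal S=\mathrm{Diag}(-\nabla_x^2f(0),\nabla_y^2f(0))\preceq0$ is symmetric and $\mathcal A$ is antisymmetric.

At late times and near the equilibrium, the denominator in (1) is close to $\sqrt\epsilon$. The update of $(z,m,v)$ is then close to the linear map
$$L(z,m,v)=(z+\eta m^+,\ m^+,\ \rho v),\qquad m^+=\beta m+(1-\beta)Jz.$$

**Proposition 4.1.** *(i) $W(0)=0$ and $W'(0)=\epsilon^{-1/2}\big(J-\frac{\eta\kappa}2J^2\big)$.*

*(ii) The eigenvalues of $L$ are $\rho$ and the roots of*
$$\chi_\lambda(\zeta)=\zeta^2-s_\lambda\zeta+\beta,\qquad s_\lambda=1+\beta+(1-\beta)\eta\lambda,\qquad\lambda\in\mathrm{Sp}(J).$$

### 4.2 Local Convergence of Adam in Zero-Sum Games

We work under the hypothesis of FOW.

**Assumption 4.2.** *The set $\widetilde{\mathrm{Sp}}(J)=\{\lambda\in\mathrm{Sp}(J):|\Im\lambda|>|\Re\lambda|\}$ is nonempty, and no complex eigenvector of $\mathcal A$ lies in $\mathrm{Ker}(\mathcal S)$.*

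**Theorem 4.3.** *Under Assumption 4.2, Continuous Adam-DA converges locally with an exponential rate if and only if*
$$0<h<\min_{\lambda\in\widetilde{\mathrm{Sp}}(J)}\frac{2\sqrt\epsilon\,(1-\beta)\,|\Re\lambda|}{(1+\beta)\big((\Im\lambda)^2-(\Re\lambda)^2\big)}.\tag{4}$$

**Theorem 4.4.** *Under Assumption 4.2, Adam-DA converges locally with an exponential rate if and only if*
$$0<h<\min_{\lambda\in\mathrm{Sp}(J)}\frac{2\sqrt\epsilon\,(1-\beta^2)\,|\Re\lambda|}{(1+\beta^2)|\lambda|^2+2\beta\big((\Im\lambda)^2-(\Re\lambda)^2\big)}.\tag{5}$$

Condition (5) says exactly that $\varrho(L)<1$. Its necessity still needs an argument. The algorithm starts in the subspace $m=v=0$ and its updates depend on $n$, so it might in principle avoid the non-decaying modes of $L$. We show that it cannot. Our sufficiency proof also allows small nonzero initial moments, so Theorem 4.4 holds equally for stability of the full state $(z,m,v)$.

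## 5 Conclusions

The correction term in Continuous Adam-DA records two lags. Its coefficients are $\kappa_\gamma/2=\gamma/(1-\gamma)+1/2$ for $\gamma=\beta,\rho$: the lag of an exponential average plus half a step of discretization. Near an equilibrium the second moment drops out, and one scalar quadratic for each eigenvalue of $J$ decides convergence. Bias correction does not move the threshold in either direction.

## A More Discussion on Related Works

**Comparison with FOW and Cattaneo et al. (2024).** These proofs unroll the moments into sums over the past, expand each summand, and evaluate weighted geometric series. Matching coefficients produces a family of ODEs indexed by $n$, which FOW then compare with its limit. Lemma B.1 yields the limiting coefficients at once, so the sums, the family and the comparison all disappear.

**Comparison with Cattaneo & Shigida (2025).** Their theorem treats general algorithms with decaying memory and also gives global error bounds. Its proof expands the update as a function of all past iterates. To reach Theorem 3.1 from it, one must still check summability conditions on the derivatives of that function, evaluate a double sum, pass from a memoryless iteration to an ODE, and remove the dependence on $n$. Our argument is specific to exponential averages and compares only consecutive iterates.

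**Comparison with Bock & Weiß (2021).** Their proof, which FOW adapt, splits off the bias correction, bounds it by an explicit geometric sequence, and applies a perturbation theorem. We put the bias correction and the nonlinearity into a single $o(|\xi|)$ term, for which no rate is needed. Triangularizing $J$ replaces the block determinant computation of FOW.

## B Additional Materials for Section 3

This appendix proves Theorem 3.1. All $O(\cdot)$ terms are uniform in $n$, $h$ and the initial point.

By hypothesis, $F$, $F^2$ and $u$ are bounded and have bounded first and second derivatives. The field $(W-u)/h$ does not depend on $h$, and it is bounded and Lipschitz. In particular, $\Phi_t$ exists for all $t$. For $|\gamma|<1$, induction gives
$$|e_{n+1}-\gamma e_n|\le\delta\ \text{ for all }n\quad\Longrightarrow\quad|e_n|\le|\gamma|^n|e_0|+\frac\delta{1-|\gamma|}.\tag{6}$$

We treat parts (a) and (b) together, by considering any sequence with
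$$z_{n+1}=z_n+hu(z_n)+O(h^2)\qquad\text{for all }n\ge0.\tag{7}$$
Throughout, $(w,\gamma,\varphi)$ stands for either $(m,\beta,F)$ or $(v,\rho,F^2)$, and $\varphi_n=\varphi(z_n)$. Thus $w_0=0$ and $w_{n+1}=\gamma w_n+(1-\gamma)\varphi_n$. Condition (3) ensures that $|\gamma|^n\le h^2$ in both cases, except trivially when $\gamma=0$ and no waiting is needed.

**Lemma B.1** (Lag). *If (7) holds and $|\gamma|^{n+1}\le h^2$, then*
$$\frac{w_{n+1}}{1-\gamma^{n+1}}=\varphi_n-\frac{h\gamma}{1-\gamma}\,(\varphi'u)(z_n)+O(h^2).$$

*Proof.* Put $\psi_n=h(\varphi'u)(z_n)$. By (7), $\varphi_{n+1}=\varphi_n+\psi_n+O(h^2)$ and $\psi_{n+1}=\psi_n+O(h^2)$. Hence $\ell_n=\varphi_n-\psi_n/(1-\gamma)$ satisfies, for every $n\ge0$,
$$\ell_{n+1}=\varphi_n-\frac\gamma{1-\gamma}\psi_n+O(h^2)=\gamma\ell_n+(1-\gamma)\varphi_n+O(h^2).$$
Up to $O(h^2)$, this is the recursion for $w_n$. Apply (6) to $e_n=w_n-\ell_n$, with $e_0=O(1)$. When $|\gamma|^{n+1}\le h^2$, we get $w_{n+1}=\ell_{n+1}+O(h^2)$. Dividing this bounded quantity by $1-\gamma^{n+1}$ changes it by $O(h^2)$. ∎

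**Proof of Theorem 3.1.** We show that one step of the algorithm and one step of the flow both equal $hP+O(h^3)$, where
$$P=u-h\Big(\frac\beta{1-\beta}-\frac\rho{1-\rho}\,u^2\Big)\frac g\sigma.$$

*Step 1: the algorithm.* Assume (7) and (3). By Lemma B.1, the two bias-corrected moments are
$$F-\frac{h\beta}{1-\beta}\,g+O(h^2)\qquad\text{and}\qquad F^2-\frac{2h\rho}{1-\rho}\,Fg+O(h^2),$$
evaluated at $z_n$. The function $(m,v)\mapsto m/\sqrt{v+\epsilon}$ has bounded second derivatives on bounded subsets of $\mathbb R\times[0,\infty)$. At $(F,F^2)$ its value is $u$, and its partial derivatives are $1/\sigma$ and $-F/(2\sigma^3)$. Taylor's formula in each coordinate gives
$$\Delta_n=P(z_n)+O(h^2).\tag{8}$$

*Step 2: the flow.* For $0\le t\le h$ we have $W(\Phi_t(z))=u(z)+O(h)$, and so
$$\Phi_t(z)=z+tu(z)+O(h^2).\tag{9}$$
Substituting back gives $W(\Phi_t(z))=W(z)+t(u'u)(z)+O(h^2)$. The chain rule gives $u'u=(1-u^2)g/\sigma$. Since $(\kappa_\gamma-1)/2=\gamma/(1-\gamma)$, it follows that $W+\frac h2u'u=P$. Integrating over $[0,h]$,
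$$\Phi_h(z)=z+hP(z)+O(h^3).\tag{10}$$

*Step 3: the two sequences.* By (8) and (10), every sequence obeying (7) satisfies
$$z_n+h\Delta_n=\Phi_h(z_n)+O(h^3)$$
in the range (3). This is (a) for a trajectory of Adam-DA, and (b) for samples of the ODE. It remains to check (7) in each case. For the samples, it is (9) with $t=h$.

For Adam-DA, $m_n$ is bounded by (6), so $z_{n+1}-z_n=O(h)$. The differences $e_n=w_n-(1-\gamma^n)\varphi_n$ satisfy $e_0=0$ and
$$e_{n+1}-\gamma e_n=(1-\gamma^{n+1})(\varphi_n-\varphi_{n+1})=O(h).$$
By (6), $e_n=O(h)$, so $w_{n+1}/(1-\gamma^{n+1})=\varphi_n+O(h)$ for all $n\ge0$. Therefore $\Delta_n=u(z_n)+O(h)$, which is (7). ∎

## C Additional Materials for Section 4

### C.1 Proof of Proposition 4.1

(i) As $z\to0$, we have $\sigma\to\sqrt\epsilon$, $u=Jz/\sqrt\epsilon+o(|z|)$ and $g=J^2z/\sqrt\epsilon+o(|z|)$. Hence $W(z)=\epsilon^{-1/2}(J-\frac{\eta\kappa}2J^2)z+o(|z|)$.

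(ii) The $v$-component contributes the eigenvalue $\rho$. Write both $z$ and $m$ in a complex basis that triangularizes $J$, and pair their coordinates. The rest of $L$ becomes block triangular, with diagonal blocks
$$\begin{pmatrix}1+(1-\beta)\eta\lambda&\eta\beta\\(1-\beta)\lambda&\beta\end{pmatrix},\qquad\lambda\in\mathrm{Sp}(J).$$
Each block has trace $s_\lambda$ and determinant $\beta$. ∎

### C.2 Proof of Theorem 4.3

**Lemma C.1.** *Under Assumption 4.2, every $\lambda\in\mathrm{Sp}(J)$ has $\Re\lambda<0$.*

*Proof.* If $Jw=\lambda w$ and $|w|=1$, then $\Re\lambda=w^*\mathcal Sw\le0$. Since $\mathcal S\preceq0$, equality forces $\mathcal Sw=0$. Then $\mathcal Aw=\lambda w$, which the assumption excludes. ∎

The field $W$ is $C^1$ near $0$. By Propositions 2.1 and 4.1(i), exponential convergence holds if and only if
$$\Re\Big(\lambda-\frac{\eta\kappa}2\lambda^2\Big)=-|\Re\lambda|+\frac{\eta\kappa}2\big((\Im\lambda)^2-(\Re\lambda)^2\big)<0$$
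for every $\lambda\in\mathrm{Sp}(J)$. By Lemma C.1, this is automatic outside $\widetilde{\mathrm{Sp}}(J)$. On $\widetilde{\mathrm{Sp}}(J)$ it is (4). ∎

### C.3 Proof of Theorem 4.4

**Lemma C.2.** *Under Assumption 4.2, condition (5) holds if and only if all roots of all the $\chi_\lambda$ lie in the open unit disk.*

*Proof.* A number $\zeta=re^{i\omega}$ with $r\ge1$ is a root of $\chi_\lambda$ exactly when
$$s_\lambda=\zeta+\beta/\zeta=(r+\beta/r)\cos\omega+i\,(r-\beta/r)\sin\omega.$$
So a root of modulus $r$ exists exactly when
$$E(r):=\Big(\frac{\Re s_\lambda}{r+\beta/r}\Big)^2+\Big(\frac{\Im s_\lambda}{r-\beta/r}\Big)^2=1.$$
On $[1,\infty)$ both denominators are positive and increase to infinity. Thus $E$ is continuous and nonincreasing with limit $0$, and it avoids the value $1$ if and only if
$$E(1)=(1+\eta\,\Re\lambda/\kappa)^2+(\eta\,\Im\lambda)^2<1.$$
Since $\Re\lambda<0$, this rearranges to
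$$\eta\big[(1-\beta)^2(\Re\lambda)^2+(1+\beta)^2(\Im\lambda)^2\big]<2(1-\beta^2)|\Re\lambda|.$$
The bracket equals the denominator in (5). ∎

**Sufficiency.** We use the classical argument for stability by linearization (see Elaydi, 2005). Write Adam-DA as $\xi_{n+1}=T_n(\xi_n)$, with $\xi=(z,m,v)$. We have $F(z)=Jz+o(|z|)$ and $F(z)^2=o(|z|)$. In the position update, $m_{n+1}$ is multiplied componentwise by
$$\frac h{(1-\beta^{n+1})\sqrt{v_{n+1}/(1-\rho^{n+1})+\epsilon}}.$$
This factor is bounded for small $\xi$, uniformly in $n$, and it tends to $\eta$ as $(n,\xi)\to(\infty,0)$. Therefore $T_n(\xi)=O(|\xi|)$ uniformly in $n$, and
$$T_n(\xi)=L\xi+o(|\xi|)\qquad\text{as }(n,\xi)\to(\infty,0).\tag{11}$$

Assume (5). By Proposition 4.1(ii) and Lemma C.2, $\varrho(L)<1$. Choose a norm and a number $\theta$ with $\|L\|<\theta<1$. There are then $\delta>0$, $K\ge1$ and $N$ such that, whenever $\|\xi\|\le\delta$,
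$$\|T_n(\xi)\|\le K\|\xi\|\quad(n<N),\qquad\|T_n(\xi)\|\le\theta\|\xi\|\quad(n\ge N).$$
If $\|\xi_0\|\le\delta K^{-N}$, induction keeps every $\xi_n$ in this ball and gives $\|\xi_n\|\le(K/\theta)^N\theta^n\|\xi_0\|$. Taking $\xi_0=(z_0,0,0)$ yields (2).

**Necessity.** Assume (2), and let $Jw=\lambda w$ with $w\ne0$. Differentiate the algorithm with respect to $z_0$ at $z_0=0$. By induction, the derivatives of $z_n$ and $m_n$ send $w$ to $a_nw$ and $b_nw$, where $a_0=1$, $b_0=0$ and
$$b_{n+1}=\beta b_n+(1-\beta)\lambda a_n,\qquad(1-\beta^{n+1})(a_{n+1}-a_n)=\eta b_{n+1}.\tag{12}$$
By (2), the derivative of $z_n$ has norm at most $C\theta^n$. So $a_n=O(\theta^n)$, and the second relation gives $b_n=O(\theta^n)$. The series $A(t)=\sum a_nt^n$ and $B(t)=\sum b_nt^n$ therefore converge on $|t|\le1$.

Multiplying (12) by $t^{n+1}$ and summing gives
$$(1-\beta t)B(t)=(1-\beta)\lambda tA(t),\qquad(1-t)A(t)-(1-\beta t)A(\beta t)=\eta B(t).$$
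Eliminating $B$, we obtain
$$(1-s_\lambda t+\beta t^2)\,A(t)=(1-\beta t)^2A(\beta t),\qquad|t|\le1.\tag{13}$$
The factor $1-\beta t$ never vanishes on this disk.

Suppose $\chi_\lambda$ has a root $\zeta$ with $|\zeta|\ge1$. The left side of (13) vanishes at $t=1/\zeta$, so $A(\beta/\zeta)=0$. Identity (13) also shows that $A(t)=0$ implies $A(\beta t)=0$. Hence $A(\beta^k/\zeta)=0$ for all $k\ge1$. Letting $k\to\infty$ gives $A(0)=0$, which contradicts $a_0=1$. So no such root exists, and Lemma C.2 gives (5). ∎

For $0<\beta<1$, (12) is a rescaling of the recurrence for the Al-Salam–Chihara polynomials, and (13) is the functional equation of their classical generating function (Koekoek & Swarttouw, 1996, §3.8). The proof uses no result about these polynomials.

**Remark C.3** (The definition of exponential convergence). Suppose only that $|z_n|\le C\theta^n$ for all $z_0$ near $0$. We check that (2) follows. After enlarging $C$ and $\theta<1$, the moment recursions give the same bound for $\xi_n$.

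Split $\xi=\xi^s+\xi^u$ and $L=L_s\oplus L_u$ according to eigenvalues of modulus $<1$ and $\ge1$. By Proposition 2.2, choose $\tau\in(\theta,1)$ and norms with $\|L_s\|<\tau$ and $\|L_u^{-1}\|<1/\tau$. Set $\|\xi\|=\max\{\|\xi^s\|,\|\xi^u\|\}$. By (11), there is an $N$, independent of $z_0$, such that for $n\ge N$,
$$\|\xi^s_{n+1}\|\le\tau\|\xi_n\|,\qquad\text{and}\qquad\|\xi_n^u\|>\|\xi_n^s\|\ \Longrightarrow\ \|\xi^u_{n+1}\|>\tau\|\xi_n\|.$$
If $\|\xi_n^u\|>\|\xi_n^s\|$ held for some $n\ge N$, it would persist, contradicting decay at rate $\theta<\tau$. Hence $\|\xi_{n+1}\|=\|\xi_{n+1}^s\|\le\tau\|\xi_n\|$ for all $n\ge N$. Since $\xi_n=O(|z_0|)$ for $n\le N$, this gives (2). For the ODE, apply the same argument to its time-one map.
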